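\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\GILD}{\mathsf{GILD}}
\newcommand{\Pool}{\mathsf{Pool}}
\newcommand{\rel}{\mathsf{rel}}
\newcommand{\divf}{\mathsf{f}}
\newcommand{\vd}{\mathbf{d}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\Remark}{\noindent\textbf{\emph{Remark:}} }

\title{A Tight Size Bound on Universal Candidate Pools\\ for Distance-Based Diversity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The diversity of a list of $k$ items can be scored in many ways. \emph{Intra-list distance (ILD)} averages the pairwise distances, \emph{dispersion} takes their minimum, and many other objectives lie in between. Ohsaka and Togashi showed that a list that is optimal for one of them can be very poor for another. We ask how many candidates must be retained so that \emph{every} such objective can still be optimized afterwards.

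We prove that the answer is $k^{(\frac12+o(1))\log_2 k}$, regardless of the catalog size. A recursive farthest-first traversal finds a pool of this size with $O(nk)$ distance evaluations on $n$ items in any metric space. For every monotone function of the sorted pairwise distances, the pool contains a list that is optimal up to a constant factor in the distances. Pools built separately on different parts of the catalog can be merged with no further loss. Conversely, we construct $k^{(\frac12-o(1))\log_2 k}$ items on a line, none of which can be discarded. This lower bound holds for any approximation factor, and already for weighted sums of Gaussian ILDs. For objectives that also depend on which pair has which distance, the required size becomes exponential.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A recommender system hedges against uncertainty about a user's needs by showing items that differ from one another. To do so, it must condense the $\binom k2$ pairwise distances of a list into a single score. The usual choice is their average, the \emph{intra-list distance (ILD)} \cite{smyth,ziegler}, and a classical alternative is their minimum, the \emph{dispersion} \cite{ravi}.

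Ohsaka and Togashi \cite{ot} examined whether optimizing one of these objectives takes care of the other. In general it does not: ILD can fill a list with duplicates, and dispersion can ignore far-apart pairs. They introduced \emph{Gaussian ILD (GILD)}, whose bandwidth moves it from one extreme to the other, but concluded that a satisfactory measure was still to be found. Axiomatic studies give further reasons to doubt that a single objective will suit every purpose \cite{gollapudi,mironov}.

This leaves a basic question open: \emph{what can be computed without choosing an objective at all?} Large systems first reduce the catalog to a pool of candidates and only then compose a list \cite{covington}. If the objective may be tuned later, or may vary between users, we would like the pool to have three properties:
\begin{itemize}[leftmargin=*]
\item[\textbf{1.}] It is \emph{universal}: it contains a nearly optimal list for every objective.
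\item[\textbf{2.}] It is \emph{small}: its size depends only on $k$.
\item[\textbf{3.}] It is \emph{composable}: it can be built on each shard of the catalog separately.
\end{itemize}
Small composable pools are known for several named objectives \cite{immm,cppu,mn}. However, there are infinitely many objectives, and they disagree even about whether duplicates are welcome. It is therefore not obvious that a universal pool of bounded size exists. If it does, its minimum size measures how far the notions of distance-based diversity can diverge.

\subsection{Our Contributions}

We determine the minimum size of a universal pool, including the leading constant in the exponent. Table~\ref{tab:results} lists the bounds. A list has \emph{stretch} $\gamma$ if it scores at least as high as any list whose distances have been divided by $\gamma$. For scale-homogeneous objectives such as ILD and dispersion, this is an ordinary $\frac1\gamma$-approximation.

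\begin{table}[h]
\centering
\small
\begin{tabular}{l|ccc}
\toprule
objectives & lower bound (any stretch) & upper bound & stretch \\
\midrule
averages of $\varphi(\text{distance})$ & $k^{(\frac12-o(1))\log k}$ & $k^{(\frac12+o(1))\log k}$ & $14$ \\
functions of the sorted distances & $k^{(\frac12-o(1))\log k}$ & $k^{(\frac12+o(1))\log k}$ & $434$ \\
functions of the distance matrix & $3\cdot 2^{k-3}$ & $k!$ & $25$ \\
\bottomrule
\end{tabular}
\caption{Worst-case size of a universal pool. All objectives are monotone, and logarithms are base $2$. The first two rows use the same pool.}
\label{tab:results}
\end{table}

We first construct the pool (Theorem~\ref{thm:upper}). We select $k$ items by farthest-first traversal, split the catalog around them, and repeat within each part with half the budget. We prove that \emph{for every list in the catalog, the pool contains a list whose $i$-th smallest distance is at least a constant times as large, for all $i$ at once.} For objectives that average a transform of the distance, such as ILD and GILD, the usual greedy heuristic finds a good list in the pool (Theorem~\ref{thm:greedy}).

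We then show that this construction is essentially the smallest possible (Theorem~\ref{thm:lower}). \emph{No pool of size polynomial in $k$ is universal}, even if the items lie on a line and the objective is a weighted sum of at most $1+\log k$ GILDs. In particular, the optimal lists of polynomially many objectives cannot stand in for all the others, however those objectives are chosen.

Finally, we consider objectives that see the whole distance matrix, and show that they require exponentially large pools (Section~\ref{sec:matrix}). The study is theoretical, and all proofs are in Appendix~\ref{app:proof}.

\section{Related Work}
\label{sec:related}

\paragraph{Defining Diversity Objectives.}
Chandra and Halld\'orsson \cite{chandra} studied a family of dispersion problems that includes ILD and dispersion. Gollapudi and Sharma \cite{gollapudi} showed that a natural set of axioms for diversification cannot be met in full. Mironov and Prokhorenkova \cite{mironov} proposed three axioms that the standard measures fail, and Ban et al.~\cite{ban} gave a measure that meets them on Euclidean inputs. Our starting point is the comparison of Ohsaka and Togashi \cite{ot}, who treat an optimizer of one objective as an approximation algorithm for another. We extend this from a pair of objectives to all objectives at once.

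\paragraph{Diversity Enhancement Algorithms.}
The greedy heuristic is a $\frac12$-approximation for dispersion \cite{ravi} and for ILD \cite{birnbaum}. Borodin, Lee, and Ye \cite{borodin} extended the latter guarantee to ILD plus a submodular relevance term. Cevallos, Eisenbrand, and Morell \cite{cevallos} gave approximation schemes for powers of distances in doubling metrics. The complexity of minimizing Riesz energy, the sum of inverse powers of the distances, has been studied recently \cite{emmerich1,emmerich2}. These algorithms take the objective as given.

\paragraph{Core-Sets and Portfolios.}
The closest work is on \emph{composable core-sets}, introduced by Indyk et al.~\cite{immm}, who constructed them for several diversity objectives one at a time. Mahabadi and Narayanan \cite{mn} obtained constant factors for the matching and pseudoforest objectives. Ceccarello et al.~\cite{cppu} keep farthest-first centers together with delegates from each cell. This serves several named objectives simultaneously, and resembles the first two levels of our recursion. Spectral spanners \cite{spanners} give one core-set for a class of spectral objectives. Single solutions or small \emph{portfolios} that serve a class of objectives have also been studied in resource allocation and facility location \cite{goel,gupta}. To our knowledge, no core-set of size bounded in terms of $k$ was known for all monotone functions of the pairwise distances, nor was a superpolynomial lower bound.

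\paragraph{Origins of the Techniques.}
Farthest-first traversal is due to Gonzalez \cite{gonzalez}, and Brin \cite{brin} used recursive partitions around far-apart centers for similarity search. Lemma~\ref{lem:escape} is a metric analogue of a representative family \cite{monien}. The ordering in the proof of Theorem~\ref{thm:greedy} is the nearest-neighbor rule of online matching \cite{kp}. The walk in Lemma~\ref{lem:select} is a point-selection argument in the style of Ekeland \cite{ekeland}. Our lower-bound input grows like Mahler's binary partition function \cite{mahler}. A related quasi-polynomial recurrence governs universal trees for parity games \cite{universal}. Our proofs are self-contained.

\section{Preliminaries}
\label{sec:pre}

\paragraph{Notations.}
The items are $[n]=\{1,\dots,n\}$, and the list size $k$ satisfies $2\le k\le n$. The distance $d$ is nonnegative, symmetric, and satisfies the triangle inequality. Distinct items may be at distance $0$. We write $B(x,r)$ for the closed ball of radius $r$ around $x$, and $d(x,S)\triangleq\min_{s\in S}d(x,s)$. The \emph{profile} $\vd(S)$ is the vector of pairwise distances within $S$, sorted in nondecreasing order. Likewise, $\vd(x;S)$ is the sorted vector of distances from $x$ to the items of $S$.

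For sorted vectors $\mathbf u,\mathbf v$ of equal length, $\mathbf u\succeq_\gamma\mathbf v$ means that $\gamma u_i\ge v_i$ for all $i$. Equivalently,
\begin{equation}
\label{eq:dom}
|\{i: u_i\le r\}|\;\le\;|\{i: v_i\le\gamma r\}|\qquad\text{for all } r\ge0.
\end{equation}
Hence $\succeq_\gamma$ is preserved under multiset unions, and $\mathbf u\succeq_\gamma\mathbf v\succeq_{\gamma'}\mathbf w$ implies $\mathbf u\succeq_{\gamma\gamma'}\mathbf w$.

\paragraph{Classes of Diversity Objectives.}
A \emph{profile objective} is any function $\divf$ of $\vd(S)$ that is nondecreasing in each coordinate. Examples are ILD, dispersion, the median distance, power means, and ordered weighted averages. No continuity or concavity is assumed.

A profile objective is \emph{additive} if it is the average of $\varphi(d(i,j))$ over all pairs, for a nondecreasing $\varphi\colon[0,\infty)\to[-\infty,\infty)$. ILD has $\varphi(r)=r$, the negated Riesz energy has $\varphi(r)=-r^{-s}$, and $\GILD_\sigma$ \cite{ot} has
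\[
\varphi(r)=\sqrt{2-2\exp\bigl(-r^2/(2\sigma^2)\bigr)}.
\]

\paragraph{Greedy Heuristic.}
Given a candidate set $P$, a transform $\varphi$, and relevance scores $\rel(i)$, the greedy heuristic selects $s_1,\dots,s_k$ in turn. It takes $s_j\in P\setminus\{s_1,\dots,s_{j-1}\}$ maximizing
\[
\rel(s_j)+\sum_{l<j}\varphi(d(s_l,s_j)).
\]
Pure diversification is the case $\rel\equiv0$.

\section{Universal Candidate Pools}
\label{sec:theory}

Section~\ref{sec:method} defines universality and describes the pool. Section~\ref{sec:results} states the upper and lower bounds, and Section~\ref{sec:lessons} discusses their implications.

\subsection{Our Methodology}
\label{sec:method}

The ratio of two objective values can be uninformative. For instance, in the tables of \cite{ot}, a random list already attains between $0.81$ and $0.99$ of the greedy GILD value. We therefore measure the loss in units of distance.

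\begin{definition}
A $k$-item set $S$ has \emph{stretch} $\gamma\ge1$ for $\divf$ if
\[
\divf(\vd(S))\ge\divf(\vd(T)/\gamma)\qquad\text{for every $k$-item set } T\subseteq[n].
\]
A pool $P\subseteq[n]$ is \emph{$\gamma$-universal} for a class of objectives if, for each objective in the class, $P$ contains a $k$-item set of stretch $\gamma$.
\end{definition}

Stretch is unchanged if $\divf$ is composed with a strictly increasing function. If $\divf$ is \emph{homogeneous}, i.e., $\divf(c\mathbf u)=c\,\divf(\mathbf u)$ for $c>0$, then stretch $\gamma$ is the same as approximation factor $\frac1\gamma$.

\begin{algorithm}[t]
\caption{$\Pool(Z,z,m)$: recursive farthest-first traversal.}
\label{alg:pool}
\begin{algorithmic}[1]
\Require item set $Z$; seed $z\in Z$; budget $m\ge1$.
\State \textbf{if} $|Z|\le m$ \textbf{then return} $Z$.
\State \textbf{if} $m=1$ \textbf{then return} $\{z\}$.
\State $c_1\gets z$.
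\State \textbf{for} $j=2$ \textbf{to} $m$ \textbf{do} $c_j\gets$ an item of $Z\setminus\{c_1,\dots,c_{j-1}\}$ farthest from $\{c_1,\dots,c_{j-1}\}$.
\State Split $Z$ into cells $C_1\ni c_1,\dots,C_m\ni c_m$ by assigning each item to a nearest center.
\State \textbf{return} $\bigcup_{j\in[m]}\Pool(C_j,c_j,\lceil m/2\rceil)$.
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:pool} builds the pool. We write $\Pool(X)$ for its output on $X$ with budget $k$ and an arbitrary seed.

The reason for halving the budget is as follows. Suppose that we want a substitute for an item $x$ in a list. If at most half of the other items are near the cell of $x$, the rest cannot tell the items of this cell apart, so we can search the cell with half the budget. Otherwise, $x$ lies in a crowd that holds a majority, and no other location is much worse. We can then use a center that has no item of the list nearby, and such a center exists by the pigeonhole principle.

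This argument replaces one item. Applying it $k$ times could lose a constant factor each time. The main work in the upper bound is to choose the replacements so that the losses do not accumulate.

\subsection{Our Results}
\label{sec:results}

In the next two theorems, $[n]=X_1\cup\dots\cup X_q$ is an arbitrary partition into nonempty parts, possibly with $q=1$, and
\[
P\triangleq\Pool(X_1)\cup\dots\cup\Pool(X_q).
\]

\begin{theorem}
\label{thm:upper}
Algorithm~\ref{alg:pool} computes $\Pool(X)$ with $O(|X|k)$ distance evaluations, and
\[
|\Pool(X)|\;\le\; k\lceil k/2\rceil\lceil k/4\rceil\cdots1\;=\;k^{\frac12\log k+O(1)}.
\]
For every $k$-item set $T\subseteq[n]$, there is a $k$-item set $S\subseteq P$ with $\vd(S)\succeq_{434}\vd(T)$. In particular, $P$ is $434$-universal for all profile objectives.
\end{theorem}

\Remark The construction costs no more than one greedy run, up to a constant factor. For $k=10$, it keeps at most $300$ items from each part. The stretch depends neither on $k$ nor on the number of parts, and we have not optimized it. Some loss is unavoidable for an efficient construction. Indeed, a pool of size bounded in terms of $k$ with stretch below $2$ for dispersion would, on metrics with distances in $\{1,2\}$, reduce $k$-Clique to exhaustive search within the pool.

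\medskip
For a general profile objective, a good list can be extracted by exhaustive search in $P$. For additive objectives, the greedy heuristic suffices and the stretch is smaller.

\begin{theorem}
\label{thm:greedy}
Let $\varphi$ be nondecreasing, and let $\rel$ be constant on each part $X_i$. The output $S$ of the greedy heuristic on $P$ satisfies, for every $k$-item set $T\subseteq[n]$,
\[
\sum_{i\in S}\rel(i)+\sum_{\{i,j\}\subseteq S}\varphi\bigl(d(i,j)\bigr)\;\ge\;\sum_{i\in T}\rel(i)+\sum_{\{i,j\}\subseteq T}\varphi\Bigl(\frac{d(i,j)}{14}\Bigr).
\]
If the heuristic is run on all of $[n]$, the same holds with $2$ in place of $14$, for arbitrary $\rel$.
\end{theorem}

\Remark If we partition the items by their rounded relevance, one pool serves every additive objective and every trade-off with relevance. The only loss in relevance is the rounding error. The last statement extends the guarantee of Birnbaum and Goldman \cite{birnbaum} from ILD to all additive objectives, including GILD at any fixed bandwidth.

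\medskip
One might expect that a more careful construction would give a pool of polynomial size. Our next result rules this out and matches the exponent of Theorem~\ref{thm:upper}.

\begin{theorem}
\label{thm:lower}
For every $k\ge4$ and every $\gamma\ge1$, there is a set of
\[
N(k)\;\ge\; k^{\frac12\log k-O(\log\log k)}
\]
points on the real line with the following property. For each of its items $x$, there is a positive combination of at most $1+\log k$ GILDs for which every list of stretch $\gamma$ contains $x$. There is also a homogeneous profile objective for which every $\frac1\gamma$-approximate list contains $x$.
\end{theorem}

\Remark On this input, the only universal pool is the whole catalog. The number $N(k)$ does not depend on $\gamma$, so no relaxation of the stretch helps, even one that grows with $k$. The input is a hierarchy of clusters, and the objective for $x$ combines the two behaviors contrasted in \cite{ot}. Its smallest bandwidth acts like dispersion and allows only one item in each tight cluster. Its other bandwidths act like ILD and force even splits between pairs of clusters. Together they steer the list to $x$.

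\subsection{Lessons Learned}
\label{sec:lessons}

\begin{itemize}[leftmargin=*]
\item \textbf{The choice of an objective can be postponed.}
A catalog of any size can be reduced, shard by shard, to a pool that serves every profile objective. The construction uses only comparisons between distances.

\item \textbf{Dispersion is a good tool for retrieval when it is applied recursively.}
The first level of Algorithm~\ref{alg:pool} is greedy dispersion maximization. The deeper levels keep nearby alternatives for each center, which objectives such as ILD need in order to select many items from one cluster.

\item \textbf{No short catalog of objectives is representative.}
On the input of Theorem~\ref{thm:lower}, a family of lists that serves every sum of GILDs must cover all items, so it has at least $N(k)/k$ members. The disagreement between ILD and dispersion is thus one among quasi-polynomially many.

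\item \textbf{The lower bound is a worst-case statement.}
Its input has distances on very many scales. Data with few scales may admit much smaller pools.
\end{itemize}

\section{Objectives of the Distance Matrix}
\label{sec:matrix}

Some objectives are not determined by the profile. Examples are the weight of a minimum spanning tree and the sum of nearest-neighbor distances \cite{chandra}. We call $\divf$ a \emph{matrix objective} if it is a function of the $k\times k$ distance matrix that is nondecreasing in each entry and invariant under relabeling the items. Stretch and universality are defined as before, with the matrix in place of the profile.

\begin{theorem}
\label{thm:matrix}
If $\lceil m/2\rceil$ is replaced by $m-1$ in Algorithm~\ref{alg:pool}, the pool of each part has size at most $k!$, and the union of these pools is $25$-universal for all matrix objectives. Conversely, for every $k\ge3$ and $\gamma\ge1$, there is an input on which every $\gamma$-universal pool for matrix objectives has at least $3\cdot2^{k-3}$ items.
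\end{theorem}

\Remark The majority argument of Section~\ref{sec:method} lets an item move away from a large group at the price of approaching a smaller one. A profile objective accepts this exchange, whereas a matrix objective may reject it. This is what separates the quasi-polynomial bound from the exponential one.

\section{Conclusions}

We showed that the price of not committing to a diversity objective is a candidate pool of size $k^{(\frac12+o(1))\log k}$. A recursive farthest-first traversal attains this size in every metric space, and no method does better even on a line. Three questions remain: the smallest stretch achievable at this size, the dependence of the size on the ratio of the largest to the smallest distance, and the gap between $2^{\Omega(k)}$ and $k!$ for matrix objectives.

\appendix
\section{Omitted Proofs in Sections \ref{sec:theory} and \ref{sec:matrix}}
\label{app:proof}

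In the upper bounds, we may assume that distinct items are at positive distance. Indeed, adding $\varepsilon>0$ to all distances between distinct items does not affect the choices of Algorithm~\ref{alg:pool}. Lemma~\ref{lem:escape}(b), Theorem~\ref{thm:upper}, and the upper bound in Theorem~\ref{thm:matrix} follow from non-strict inequalities between distances that hold for one of finitely many choices of items. They therefore survive as $\varepsilon\to0$. The proof of Theorem~\ref{thm:greedy} uses only Lemma~\ref{lem:escape}(b), and allows zero distances as written.

The \emph{radius} of a call that reaches line~5 of Algorithm~\ref{alg:pool} is
\[
\rho\triangleq\max_{i\in Z}d(i,\{c_1,\dots,c_m\})>0.
\]
By the farthest-first rule, the centers are pairwise at distance at least $\rho$. By induction, the output of every call contains its seed, so all centers belong to the pool.

\subsection{Replacing One Item}

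\begin{lemma}
\label{lem:escape}
Let $\beta\ge\frac54$, let $S\subseteq[n]$ with $1\le|S|\le k-1$, and let $x\in X\setminus S$. There is $y\in\Pool(X)\setminus S$ such that, with $L\triangleq d(x,y)$ and $g\triangleq d(y,S)$:
\begin{itemize}
\item[(a)] $L\le g$, or $|S\cap B(x,4\beta g)|>\frac12|S\cap B(x,\beta L)|$;
\item[(b)] $\vd(y;S)\succeq_{4\beta+2}\vd(x;S)$.
\end{itemize}
The set $S$ need not be contained in $X$.
\end{lemma}

\begin{proof}
Let $X=Z_0\supseteq Z_1\supseteq\cdots$ be the item sets of the calls that contain $x$. Let $m_j$ be the budget and $\rho_j$ the radius of call $j$, and put $\rho_{-1}\triangleq\infty$. Every item of $Z_j$ is within $\rho_{j-1}$ of the seed of call $j$. Hence $\rho_j\le\rho_{j-1}$, and $Z_j$ has diameter at most $2\rho_{j-1}$. Define
\[
S_j\triangleq S\cap B(x,2\beta\rho_{j-1}),
\]
so that $S=S_0\supseteq S_1\supseteq\cdots$. We descend through the calls while maintaining $|S_j|<m_j$, which holds for $j=0$. At call $j$, we apply the first of the following cases that fits.

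\emph{Case 1: $|Z_j|\le m_j$.} Then $x$ is in the pool. Take $y=x$, so that $L=0\le g$.

\emph{Case 2: $S_j=\emptyset$.} This covers $m_j=1$, and it implies $j\ge1$. Let $y$ be the seed of call $j$. Then $L\le\rho_{j-1}$ and $g>(2\beta-1)\rho_{j-1}\ge L$.

\emph{Case 3: $|S_{j+1}|\le|S_j|/2$.} Then $|S_{j+1}|\le(m_j-1)/2<m_{j+1}$, and we continue with call $j+1$.

\emph{Case 4: $|S_{j+1}|>|S_j|/2$.} The open balls of radius $\rho_j/2$ around the $m_j$ centers are disjoint, and $|S_j|<m_j$. So some center $y$ is at distance at least $\rho_j/2$ from $S_j$. We have $L\le2\rho_{j-1}$. Thus any item of $S\setminus S_j$ is at distance more than $2(\beta-1)\rho_{j-1}\ge\rho_j/2$ from $y$. It follows that $g\ge\rho_j/2$. Therefore
\[
S_{j+1}\subseteq S\cap B(x,4\beta g)\qquad\text{and}\qquad S\cap B(x,\beta L)\subseteq S_j,
\]
which gives the second alternative of (a).

The budgets decrease to $1$, so the descent ends in Case 1, 2, or 4. In each of them $y\notin S$ and (a) holds.

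To prove (b), put $\gamma\triangleq4\beta+2$. By \eqref{eq:dom}, it suffices to show that
\[
|S\cap B(y,r)|\le|S\cap B(x,\gamma r)|\qquad\text{for all } r\ge 0.
\]
If $r<g$, the left side is $0$. If $L\le(\gamma-1)r$, then $B(y,r)\subseteq B(x,\gamma r)$. In the remaining case, $r\ge g$ and $L>(4\beta+1)r$, so the second alternative of (a) holds. The balls $B(y,r)$ and $B(x,4\beta g)$ are disjoint, because $r+4\beta g<L$. Both lie in $B(x,\beta L)$, because $r<L/6\le(\beta-1)L$. Hence
\[
|S\cap B(y,r)|<|S\cap B(x,4\beta g)|\le|S\cap B(x,\gamma r)|.\qedhere
\]
\end{proof}

\subsection{Replacing a List}

In the next lemma, $S$ is the part of the new list built so far, and $U$ is the part of the old list that has not been replaced. Condition (i) protects the distances to $S$, and condition (ii) protects the distances to $U$.

\begin{lemma}
\label{lem:select}
Let $S,U\subseteq[n]$ be disjoint, with $|S|\le k-1$ and $U\ne\emptyset$. There are $t\in U$ and $y\in P\setminus S$ such that
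\[
\text{(i)}\quad\vd(y;S)\succeq_{62}\vd(t;S),\qquad\qquad\text{(ii)}\quad d(t,y)\le6\,d(y,U).
\]
\end{lemma}

\begin{proof}
If $S=\emptyset$, take any $y\in P$ and an item $t\in U$ nearest to it. Now let $S\neq\emptyset$, and suppose that no pair satisfies both conditions.

For each $t\in U$, apply Lemma~\ref{lem:escape} with $\beta=15$ to the part containing $t$, obtaining $y_t$, $L_t$, and $g_t>0$. Put $R_t\triangleq60g_t$, and let $a_t$ be an item of $U$ nearest to $y_t$.

The pair $(t,y_t)$ satisfies (i), so it violates (ii); that is, $d(a_t,y_t)<L_t/6$. The pair $(a_t,y_t)$ satisfies (ii), so it violates (i). If we had $d(a_t,y_t)\le60g_t$, then $d(a_t,s)\le61\,d(y_t,s)$ for all $s\in S$, and (i) would hold. Hence $R_t<d(a_t,y_t)$. Consequently, for every $t\in U$,
\begin{equation}
\label{eq:scales}
0<R_t<\tfrac16L_t,\qquad\tfrac56L_t<d(t,a_t)<\tfrac76L_t.
\end{equation}
In particular $L_t>g_t$, so Lemma~\ref{lem:escape}(a) gives
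\begin{equation}
\label{eq:majority}
|S\cap B(t,R_t)|>\tfrac12|S\cap B(t,15L_t)|.
\end{equation}

Call a pair $(z,r)$ with $z\in U$ and $r>0$ \emph{calm} if $L_u\le r/3$ for all $u\in U\cap B(z,r)$. Calm pairs exist for large $r$, and every calm pair has $r\ge3\min_{u\in U}L_u>0$. We reach a contradiction by turning any calm pair $(z,r)$ into one of radius at most $r/9$.

\emph{Step 1: a walk.} Start at $t=z$. While some $u\in U$ has $d(t,u)\le\frac32L_t$ and $R_u>\frac13L_t$, move from $t$ to $u$. By \eqref{eq:scales}, each move has $L_u>6R_u>2L_t$, so the walk terminates.

The walk stays in $B(z,r)$. Indeed, if the current item $t$ lies in this ball, then the total length of the walk up to and including the next move is at most
\[
\tfrac32L_t\bigl(1+\tfrac12+\tfrac14+\cdots\bigr)=3L_t\le r.
\]
Let $t$ be the last item of the walk and put $L\triangleq L_t$. Then $L\le r/3$, and
\begin{equation}
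\label{eq:stop}
R_u\le\tfrac13L\qquad\text{for all } u\in U\cap B(t,\tfrac32L).
\end{equation}

\emph{Step 2: the pair $(a_t,L/3)$ is calm.} Let $u\in U\cap B(a_t,L/3)$. By \eqref{eq:scales}, we have $\frac12L<d(t,u)<\frac32L$, so \eqref{eq:stop} gives $R_u\le\frac13L$. Since $R_t<\frac16L$, the balls $B(t,R_t)$ and $B(u,R_u)$ are disjoint. Both lie in $B(t,15L)$, so \eqref{eq:majority} for $t$ gives
\[
|S\cap B(u,R_u)|<|S\cap B(t,R_t)|.
\]
Suppose that $L_u>L/9$. Then $B(t,R_t)\subseteq B(u,\frac53L)\subseteq B(u,15L_u)$, and also $B(u,R_u)\subseteq B(u,15L_u)$. So \eqref{eq:majority} for $u$ gives the opposite strict inequality, which is impossible. Hence $L_u\le L/9$.

Thus $(a_t,L/3)$ is calm, and $L/3\le r/9$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The budget at depth $i$ is $\lceil k/2^i\rceil\le2^{\ell-i}$, where $\ell\triangleq\lceil\log k\rceil$. This gives the stated product, which is at most $2^{\ell(\ell+1)/2}$. The calls at one depth have disjoint item sets, and a call uses at most $|Z|m$ distance evaluations. The total is therefore at most $|X|\sum_{i<\ell}2^{\ell-i}=O(|X|k)$.

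Given $T$, start from $S=\emptyset$ and $U=T$. For $j=1,\dots,k$, take a pair $(t_j,y_j)$ from Lemma~\ref{lem:select}, add $y_j$ to $S$, and remove $t_j$ from $U$. The two sets stay disjoint, because $y_j\in U$ forces $t_j=y_j$ by (ii).

If $l<j$, then $t_j$ was in $U$ at step $l$. So (ii) gives $d(t_l,y_l)\le6\,d(y_l,t_j)$, and hence $d(t_l,t_j)\le7\,d(y_l,t_j)$. Together with (i), this yields
\[
\vd(y_j;\{y_1,\dots,y_{j-1}\})\;\succeq_{62}\;\vd(t_j;\{y_1,\dots,y_{j-1}\})\;\succeq_7\;\vd(t_j;\{t_1,\dots,t_{j-1}\}).
\]
Taking the multiset union over $j$, we obtain $\vd(S)\succeq_{434}\vd(T)$. For a profile objective $\divf$, apply this to a set $T$ that maximizes $\divf(\vd(T)/434)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:greedy}]
Theorem~\ref{thm:upper} shows that $|P|\ge k$. Let $s_1,\dots,s_k$ be the greedy sequence. We order $T$ by letting $t_j$ be an item of $T\setminus\{t_1,\dots,t_{j-1}\}$ nearest to $s_j$, choosing $s_j$ itself whenever it is available. Then $t_j\notin\{s_1,\dots,s_{j-1}\}$. For $l<j$, the item $t_j$ was available when $t_l$ was chosen, so
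\begin{equation}
\label{eq:match}
d(t_l,t_j)\le d(t_l,s_l)+d(s_l,t_j)\le2\,d(s_l,t_j).
\end{equation}

Apply Lemma~\ref{lem:escape}(b) with $\beta=\frac54$ to $t_j$, the part containing it, and $S'\triangleq\{s_1,\dots,s_{j-1}\}$. We obtain $y\in P\setminus S'$ with $\rel(y)=\rel(t_j)$ and $\vd(y;S')\succeq_7\vd(t_j;S')$. For $j=1$, any item in the pool of this part will do. By the greedy rule, the monotonicity of $\varphi$, and \eqref{eq:match},
\begin{align*}
\rel(s_j)+\sum_{l<j}\varphi(d(s_l,s_j))
&\ge\rel(y)+\sum_{l<j}\varphi(d(s_l,y))\\
&\ge\rel(t_j)+\sum_{l<j}\varphi\bigl(d(s_l,t_j)/7\bigr)\\
&\ge\rel(t_j)+\sum_{l<j}\varphi\bigl(d(t_l,t_j)/14\bigr).
\end{align*}
Summing over $j$ proves the first statement. If all items are candidates, we take $y=t_j$, and the factor $7$ disappears.
\end{proof}

\subsection{The Lower Bound}

We define ordered binary trees $\calT_m$ recursively. The tree $\calT_1$ is a single leaf. For $m\ge2$, the root of $\calT_m$ has left subtree $\calT_{m-1}$ and right subtree $\calT_{m'}$, where
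\[
m'\triangleq\begin{cases}m/2&\text{if $m$ is even},\\1&\text{if $m$ is odd}.\end{cases}
\]
Let $N(m)$ be the number of leaves of $\calT_m$, and note that $N(m)\ge m$. The items are the leaves of $\calT_k$.

Number all nodes of $\calT_k$, including the leaves, in preorder: first the root, then the left subtree, then the right subtree. Each subtree thus receives an interval of numbers. For distinct leaves $y,z$, let $\lambda(y,z)$ be the number of their lowest common ancestor. For $\psi\colon\mathbb N\to\mathbb Z_{\ge0}\cup\{\infty\}$, define the \emph{energy} of a set of leaves by
\[
E_\psi(S)\triangleq\sum_{\{y,z\}\subseteq S}\psi(\lambda(y,z)).
\]

\begin{claim}
\label{clm:force}
Consider a subtree of $\calT_k$ that is a copy of $\calT_m$, numbered $a,\dots,b$, and let $x$ be one of its leaves. There is a nondecreasing $\psi$ with at most $1+\log m$ jumps such that:
\begin{itemize}
\item $\psi(i)=0$ for $i\le a$, and $\psi(i)=\infty$ for $i>b$;
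\item the minimum of $E_\psi$ over sets of $m$ leaves of the subtree is finite, and every minimizer contains $x$.
\end{itemize}
\end{claim}

\begin{proof}
We use induction on $m$. For $m=1$, we have $a=b$, and the first condition defines a suitable $\psi$. Let $m\ge2$.

\emph{Suppose that $x$ is in the left subtree.} Use the function $\psi$ given by induction for that subtree, and let $e$ be its minimum energy over $m-1$ leaves. A pair split by the root costs $0$, and a pair within the right subtree costs $\infty$. So an $m$-set of finite energy has at least $m-1$ leaves on the left, and its energy is at least $e$. The value $e$ is attained by adding any right leaf to a minimizer on the left. In a minimizing $m$-set, any $m-1$ left leaves have energy at most $e$, and hence include $x$.

\emph{Suppose that $x$ is in the right subtree.} Let $\psi_0$ be the function given by induction for that subtree, and let $e$ be its minimum energy over $m'$ leaves. Define
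\[
\psi(i)\triangleq\psi_0(i)+(e+1)\cdot\mathbf 1[i>a].
\]
This adds one jump, which is allowed because $m'\le m/2$. The function $\psi_0$ vanishes on the numbers of the root and of the left subtree. So an $m$-set $S$ whose right part $S_R$ has $p$ leaves satisfies
\[
E_\psi(S)=(e+1)\left[\binom p2+\binom{m-p}2\right]+E_{\psi_0}(S_R).
\]
Among the feasible values of $p$, the bracket is uniquely minimized by $p=m'$. For even $m$, this is the even split. For odd $m$, only $p\le1$ is possible. The choice $p=m'$ is feasible because the left subtree has at least $m-1$ leaves. Any other $p$ raises the first term by at least $e+1$, whereas the last term can be made equal to $e$ when $p=m'$. Thus every minimizer has $p=m'$ and $E_{\psi_0}(S_R)=e$, and so it contains $x$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{The input.} For a parameter $\Gamma\ge3$, place each leaf on the real line at $\sum_i\Gamma^{-i}$. The sum is over the numbers $i$ of those ancestors at which the path to the leaf turns right. By summing a geometric series,
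\[
\tfrac12\Gamma^{-\lambda(y,z)}\le d(y,z)\le\tfrac32\Gamma^{-\lambda(y,z)}.
\]

\emph{The objectives.} Fix a leaf $x$, and take $\psi$ from Claim~\ref{clm:force} for the whole tree. Replace the value $\infty$ by an integer exceeding both the minimum energy and all finite values of $\psi$. The minimizers do not change, and we can write
\[
\psi(i)=\sum_jw_j\mathbf 1[i>j]
\]
with at most $1+\log k$ positive weights $w_j$, which do not depend on $\Gamma$. Define
\[
\divf_x\triangleq\sum_jw_j\,\GILD_{\sigma_j},\qquad\sigma_j\triangleq\Gamma^{-j-1/2}.
\]
As $\Gamma\to\infty$, the ratio $d(y,z)/\sigma_j$ tends to $\infty$ if $\lambda(y,z)\le j$, and to $0$ otherwise. The same holds after division by $\gamma$. Hence, for every $k$-item set $S$, both $\divf_x(\vd(S))$ and $\divf_x(\vd(S)/\gamma)$ tend to
\[
\sqrt2\left(\sum_jw_j-\binom k2^{-1}E_\psi(S)\right).
\]
Let $T_x$ be a minimizer of $E_\psi$. A set $S$ that omits $x$ has $E_\psi(S)>E_\psi(T_x)$. There are finitely many pairs $(x,S)$, so we can fix $\Gamma$ so large that
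\begin{equation}
\label{eq:separate}
\divf_x(\vd(S))<\divf_x(\vd(T_x)/\gamma)\qquad\text{whenever } x\notin S.
\end{equation}
Thus every list of stretch $\gamma$ for $\divf_x$ contains $x$.

For a homogeneous objective, take $\mathbf u\mapsto\min_iu_i/v_i$, where $\mathbf v=\vd(T_x)$. It has value $1$ on $T_x$, so a $\frac1\gamma$-approximate list $S$ satisfies $\vd(S)\succeq_\gamma\vd(T_x)$. By \eqref{eq:separate} and the monotonicity of $\divf_x$, the list contains $x$.

\emph{The number of items.} Let $\ell\triangleq\lfloor\log k\rfloor-1\ge1$. Consider integer sequences $k=m_0,m_1,\dots,m_\ell=1$ with $2m_{i+1}\le m_i$. Each one determines a leaf: from a copy of $\calT_{m_i}$, go left until reaching $\calT_{2m_{i+1}}$, and then go right. Distinct sequences give distinct leaves.

For $1\le i\le\ell-1$, set $m_i=2m_{i+1}+h_i$, where $h_i$ is any integer with $0\le h_i\le k/(2^{i+1}\ell)$. The sequence is valid because
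\[
2m_1=2^\ell+\sum_{i=1}^{\ell-1}2^ih_i\le\frac k2+\frac k2=k.
\]
There are at least $2^{\ell-i}/\ell$ choices for $h_i$. Therefore
\[
N(k)\ge2^{\ell(\ell-1)/2}\,\ell^{-(\ell-1)}=k^{\frac12\log k-O(\log\log k)}.\qedhere
\]
\end{proof}

\subsection{Matrix Objectives}

\begin{proof}[Proof of Theorem~\ref{thm:matrix}]
\emph{Upper bound.} The size bound $k!$ is immediate. Repeat the descent in the proof of Lemma~\ref{lem:escape} with $\beta=\frac54$, but continue to call $j+1$ whenever $|S_{j+1}|<|S_j|$. This maintains $|S_j|<m_j$ under the new budgets. We claim that the resulting $y\notin S$ satisfies
\[
d(x,s)\le5\,d(y,s)\qquad\text{for all } s\in S.
\]
In Cases 1 and 2, this follows from $L\le g$. In Case 4, we now have $S_{j+1}=S_j$, and $g\ge\rho_j/2$ as before. For $s\in S_j$, we have $d(x,s)\le\frac52\rho_j\le5g$. For $s\notin S_j$, we have $d(x,s)>\frac54L$, and so $d(y,s)\ge d(x,s)-L\ge d(x,s)/5$.

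Now replace the items of a list $T$ one at a time, each time letting $S$ be the other $k-1$ current items. Every entry of the distance matrix is affected twice, so it shrinks by a factor of at most $25$.

\emph{Lower bound.} Fix $\Gamma>\gamma$. Take a complete binary tree of depth $k-3$, with leaves $v=1,\dots,M$, where $M\triangleq2^{k-3}$. Each leaf holds three items. Items in different leaves are at distance $\Gamma^{-i}$, where $i$ is the depth of their lowest common ancestor. Within leaf $v$, two items are at distance $b_v\triangleq\Gamma^{-k-2M-1+v}$, and the third is at distance $a_v\triangleq\Gamma^{-k-v}>b_v$ from both. This defines an ultrametric.

Fix $v$, and define $T=\{t_1,\dots,t_k\}$ as follows. For $i\le k-3$, the item $t_i$ comes from the subtree that branches off the path to $v$ at depth $i-1$. The last three items are those of $v$. Consider the homogeneous matrix objective
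\[
\divf(S)\triangleq\max_{\text{orderings } s_1,\dots,s_k\text{ of } S}\ \min_{i<j}\ \frac{d(s_i,s_j)}{d(t_i,t_j)}.
\]
A list of stretch $\gamma$ has $\divf(S)\ge1/\gamma$. All distances are powers of $\Gamma$, so some ordering satisfies $d(s_i,s_j)\ge d(t_i,t_j)$ for all $i<j$.

Suppose that $i\le k-3$ and that $s_i,\dots,s_k$ lie under one node of depth $i-1$, which is true for $i=1$. That node must separate $s_i$ from all later items, so $s_{i+1},\dots,s_k$ lie under one of its children. By induction, the last three items are those of a single leaf $v'$. Comparing the largest and the smallest of their distances gives $a_{v'}\ge a_v$ and $b_{v'}\ge b_v$, which forces $v'=v$. A universal pool therefore contains all $3M$ items.
\end{proof}

\end{document}
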